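\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\dee}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\id}{{\rm id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title[Convergence of the $W^{1,\infty}$ steepest descent]{Shape Optimisation with $W^{1,\infty}$: Stationary limits of the steepest descent in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PDE constrained shape optimisation, $W^{1,\infty}$ descent, Cerami condition, homogenisation, optimal transport}

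\begin{document}

\begin{abstract}
We study the shapes produced by the $W^{1,\infty}$ steepest descent for problems constrained by the Poisson equation in three dimensions, with no assumption on the iterates.
For the compliance problem we prove that, from any Lipschitz initial domain, a subsequence converges to a stationary quasi-open set.
For general integral functionals, including those of tracking type, a subsequence converges to a stationary relaxed shape, in which homogenisation can occur only where the state or the adjoint state vanishes.
Convergence of the shapes was previously known in two dimensions, for deformations assumed to be uniformly Lipschitz.
Our results follow from a compactness theorem for domains whose shape derivative, multiplied by the logarithm of their bi-Lipschitz distortion, tends to zero.
\end{abstract}

\maketitle

\section{Introduction}
A descent method in Shape Optimisation produces a sequence of domains, each a small deformation of the one before.
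Lipschitz vector fields are the natural class of deformations, and it was proposed in \cite{DHH22} to take the steepest descent in this class.
The article \cite{Her23} develops the method for general domains and, for star-shaped domains, identifies the search for a direction with the dual problem of Optimal Transport.
We are concerned with the question which comes next: do the resulting domains approach a stationary shape?

It is known that the norm of the shape derivative tends to zero, both after discretisation \cite{DHH25} and in function space \cite[Theorem 3.2]{DHH26}.
Much less is known about the domains.
The best result of which we are aware is \cite[Theorem 3.6]{DHH26}.
It provides a stationary accumulation point in two dimensions, on the assumption that the accumulated deformations remain uniformly Lipschitz.
The algorithm does not enforce this bound.
The restriction to the plane comes in part from the theorem of \v{S}ver\'ak \cite{Sve93}, by which a bound on the number of holes gives compactness for the Dirichlet problem.
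In three dimensions topology gives no such protection.
The complement of a deformed ball may grow many thin wires, which leave behind the strange term of Cioranescu and Murat \cite{CM82}.
The gradients of the states then converge only weakly, while the shape derivative is quadratic in them.

The main contribution of this article is to show that the $W^{1,\infty}$ descent itself supplies the missing compactness.
If $L(\Omega)$ denotes the bi-Lipschitz distortion of $\Omega$, then along a subsequence of the iterates
\begin{equation}\label{eq:Cerami}
 \|\J'(\Omega_k)\|\,\big(1+\log L(\Omega_k)\big)\to0 .
\end{equation}
This is an analogue for shapes of the condition of Cerami \cite{Cer78}.
We prove that, for every sequence with this property, the strange term vanishes wherever the state and the adjoint state are both non-zero, and the shape derivative passes to the limit.
For the compliance problem, the limit is a stationary shape in the usual sense.
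The existence theorem of Buttazzo and Dal Maso \cite{BDM93} disposes of the strange term for minimisers of monotone functionals by a comparison argument.
Such an argument is not available to us, since the iterates need not be close to minimal.

The proof starts from the duality behind \cite{Her23}, which writes the shape derivative as the divergence of a matrix-valued measure of mass at most $\|\J'(\Omega)\|$.
We then use tools from the theory of harmonic maps, namely the monotonicity formula \cite{Pri83} and an approximation by lines in the manner of Naber and Valtorta \cite{NV17}.
These tools still allow energy to concentrate along curves, compare \cite{Lin99}.
The central step is a quantitative estimate which excludes this by detecting the pressure that acts across a wire.
It uses a variant of the heat flow argument of Gennaioli and Rindler \cite{GR26}.
For compactness of \emph{exactly} stationary solutions of free boundary problems we refer to \cite{KW23,Res26}.
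Here stationarity holds only up to an error in $L^1$, and the size of that error is decisive, see Example \ref{ex:wire}.

\subsection*{Outline}
Section \ref{sec:setting} gives the problem, the algorithm and the main theorems.
Section \ref{sec:torsion} collects estimates for the torsion function and compares it with the state and the adjoint state.
In Section \ref{sec:tension} we show that a concentrated stress is almost non-negative.
This is used in Section \ref{sec:wires} to prove the estimate for wires.
Section \ref{sec:proof} sums that estimate over all scales and completes the proof.

\section{Shape Optimisation and the steepest descent}\label{sec:setting}
Let $D\subset\R^3$ be a bounded, open and convex hold-all domain, and let $\hat\Omega\Subset D$ be a Lipschitz domain.
Let $\mathcal S$ consist of the sets $\Omega=\Phi(\hat\Omega)$, where $\Phi$ is a bi-Lipschitz homeomorphism of $\R^3$ which is the identity outside $D$.
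We write $L(\Omega)\ge1$ for the infimum of the bi-Lipschitz constants of such maps.
Fix $F\in C^2(\R^3)$ and $j=j(x,v)\in C^2(\R^3\times\R)$.

\begin{problem}
Minimise $\J(\Omega):=\int_\Omega j(x,u_\Omega)\dee x$ over $\Omega\in\mathcal S$, where $u_\Omega\in H^1_0(\Omega)$ solves $-\Delta u_\Omega=F$ in $\Omega$.
\end{problem}

\begin{example}
The tracking-type functional is given by $j=\frac12(v-Z(x))^2$.
By the \emph{compliance problem} we mean the choice $j=Q(x)-F(x)v$ with $F,Q>0$ on $\overline D$.
\end{example}

Functions in $H_0^1$ are extended by zero, and $|DV|$ is the spectral norm.
Constants $C,c>0$ may depend on $D,\hat\Omega,F,j$, but never on $\Omega\in\mathcal S$.
The adjoint state $p_\Omega\in H^1_0(\Omega)$ solves $-\Delta p_\Omega=-j_v(\cdot,u_\Omega)$ in $\Omega$.
Define
\[
 T(u,p):=(\nabla u\cdot\nabla p)I-\nabla u\otimes\nabla p-\nabla p\otimes\nabla u,\qquad T(u):=T(u,u),
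\]
\[
 S_1(u,p):=T(u,p)+j(\cdot,u)I,\qquad S_0(u,p):=j_x(\cdot,u)+F\nabla p .
\]
For $V\in W_0^{1,\infty}(D;\R^3)$, that is, for Lipschitz fields vanishing on $\partial D$, the shape derivative is \cite{Her23}
\begin{equation}\label{eq:derivative}
 \J'(\Omega)[V]=\int_\Omega S_1(u_\Omega,p_\Omega):DV+S_0(u_\Omega,p_\Omega)\cdot V .
\end{equation}
Its norm $\|\J'(\Omega)\|$ is the supremum over those $V$ with $|DV|\le1$.

We will use the flux form of Kantorovich duality.
Let $\mathcal L$ be a linear functional on $C^1_c(U;\R^3)$ with $|\mathcal L[V]|\le s\|DV\|_\infty$.
By the theorems of Hahn--Banach and Riesz, there is a matrix-valued measure $\sigma$ with
\begin{equation}\label{eq:flux}
 \mathcal L[V]=\int_U DV:\dee\sigma,\qquad |\sigma|(U)\le s,
\end{equation}
where the variation is taken in the nuclear norm.

\subsection{The algorithm}
Fix $\gamma\in(0,1)$ and $\alpha\in(0,1]$, and let $\Omega_0:=\hat\Omega$.
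Given $\Omega_k$, stop if $s_k:=\|\J'(\Omega_k)\|=0$.
Otherwise choose $V_k\in W^{1,\infty}_0(D;\R^3)$ with $|DV_k|\le1$ and $\J'(\Omega_k)[V_k]\le-\alpha s_k$.
Set $\Omega_{k+1}:=(\id+t_kV_k)(\Omega_k)$, where $t_k$ is the largest of $\frac12,\frac14,\dots$ for which
\[
 \J(\Omega_{k+1})\le\J(\Omega_k)+\gamma t_k\J'(\Omega_k)[V_k].
\]
For $\alpha=1$ this is \cite[Algorithm 2.1]{DHH26}.

\begin{remark}
Let $V^i$ minimise $\J'(\Omega_k)[\phi e_i]$ over the $1$-Lipschitz functions $\phi$ which vanish on $\partial D$.
Then $(V^1,V^2,V^3)/\sqrt3$ is admissible with $\alpha=1/\sqrt3$.
Our results therefore also cover a method for general domains which solves only scalar problems of the Optimal Transport type found in \cite{Her23}.
\end{remark}

The summation in the next proof is familiar from the analysis of greedy algorithms \cite{Jon87}.

\begin{lemma}\label{lem:descent}
Suppose that the algorithm does not stop, and let $R_k:=1+\sum_{i<k}t_i$.
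Then $1+\log L(\Omega_k)\le2R_k$, and $\min_{i<k}s_iR_i\le C/\log k$ for $k\ge2$, where $C$ depends also on $\alpha,\gamma$.
In particular, a subsequence satisfies \eqref{eq:Cerami}.
\end{lemma}
\begin{proof}
Let $|DV|\le1$ and $0\le t\le\frac12$.
The map $\Phi_t:=\id+tV$ has bi-Lipschitz constant at most $(1-t)^{-1}\le e^{2t}$, which gives the first claim.

The function $\hat u_t:=u_{\Phi_t(\Omega)}\circ\Phi_t\in H^1_0(\Omega)$ solves
\[
 -\Div\big(D\Phi_t^{-1}D\Phi_t^{-T}\det D\Phi_t\,\nabla\hat u_t\big)=F\circ\Phi_t\,\det D\Phi_t .
\]
The coefficients are uniformly elliptic.
Both they and the right hand side are bounded in $C^2([0,\frac12];L^\infty)$, uniformly in $\Omega$ and $V$.
Hence $t\mapsto\hat u_t$ is uniformly bounded in $C^2([0,\frac12];H^1_0(\Omega))$.
Since also $|\hat u_t|\le C$, Taylor's formula yields
\[
 |\J(\Phi_t(\Omega))-\J(\Omega)-t\J'(\Omega)[V]|\le Ct^2 .
\]
As $s_k$ and $\J$ are bounded, it follows that $t_k\ge cs_k$ and $\sum t_ks_k\le C$.

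Let $\epsilon:=\min_{i<k}s_iR_i$.
Then $C\ge\epsilon\sum_{i<k}t_i/R_i\ge\epsilon\log R_k$.
Moreover $R_{i+1}^2-R_i^2\ge2t_iR_i\ge c\epsilon$ for $i<k$.
Therefore $\epsilon\log(1+c\epsilon k)\le C$, which implies $\epsilon\le C/\log k$.
\end{proof}

\subsection{Limits of domains}
The torsion function $w_\Omega\in H_0^1(\Omega)$ solves $-\Delta w_\Omega=1$ in $\Omega$.
We identify an $H^1$ function with the limit of its averages over balls, which exists outside a set of zero capacity.

We recall the following result from \cite{DMM87,DMG94}.
Let $\Omega_k\subset D$ be open and let $w_k:=w_{\Omega_k}\rightharpoonup w$ in $H^1_0(D)$.
Then $\omega:=\Delta w+1$ is a non-negative measure which does not charge sets of zero capacity.
Define the quasi-open set $\Omega:=\{w>0\}$ and the measure $\mu:=w^{-1}\omega|_\Omega$.
If $g_k\to g$ in $L^2(D)$, then the solutions $v_k\in H^1_0(\Omega_k)$ of $-\Delta v_k=g_k$ converge weakly in $H^1_0(D)$ to the weak solution of $-\Delta v+\mu v=g$ in the space $H_0^1(\Omega)\cap L^2(\mu)$.

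In particular, $u_k:=u_{\Omega_k}$ and $p_k:=p_{\Omega_k}$ converge weakly to the solutions of
\begin{equation}\label{eq:relaxed}
 -\Delta u+\mu u=F,\qquad -\Delta p+\mu p=-j_v(\cdot,u),\qquad u,p\in H_0^1(\Omega)\cap L^2(\mu).
\end{equation}
The measure $\mu$ is the strange term.
When $\mu=0$, one says that $\Omega_k$ $\gamma$-converges to $\Omega$.

\subsection{Convergence to a stationary shape}
\begin{theorem}\label{thm:compact}
Let $(\Omega_k)\subset\mathcal S$ satisfy \eqref{eq:Cerami}.
Pass to a subsequence for which $w_k$ converges weakly in $H^1_0(D)$ and $\one_{\Omega_k}$ converges weakly-$*$ in $L^\infty(D)$, and let $\Omega,\mu,u,p$ be as above.
Then there is a measurable set $E$ with $\Omega\subset E\subset D$ for which the following hold.
\begin{enumerate}
\item[(i)] $\mu(\{up\ne0\})=0$, and $\nabla u_k\otimes\nabla p_k\to\nabla u\otimes\nabla p$ in $L^1(D)$.
\item[(ii)] $j(\cdot,0)\one_{\Omega_k}\to j(\cdot,0)\one_E$ in $L^1(D)$, and $\J(\Omega_k)\to\int_Ej(\cdot,u)$.
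\item[(iii)] The limit is stationary: for all $V\in W^{1,\infty}_0(D;\R^3)$,
\[
 \int_ES_1(u,p):DV+S_0(u,p)\cdot V=0 .
\]
\item[(iv)] If $F$ has no zero in $\overline D$ and $j_v$ has none in $\overline D\times\R$, then $\Omega_k$ $\gamma$-converges to $\Omega$, and $u_k\to u_\Omega$, $p_k\to p_\Omega$ strongly in $H^1_0(D)$.
\item[(v)] For the compliance problem, $|E\setminus\Omega|=0$ provided that $\lim\J(\Omega_k)<\int_DQ$.
\end{enumerate}
\end{theorem}

The derivative of the relaxed cost along $\mu\mapsto(1+t\phi)\mu$ is $\int\phi\,up\dee\mu$, compare \cite{BDM91}.
Thus (i) says that the limit is also stationary with respect to the density of any microstructure.

For the compliance problem one has $\J(\hat\Omega)<\int_DQ$, and $\J$ decreases along the algorithm.
Lemma \ref{lem:descent} and Theorem \ref{thm:compact} therefore give our main result.

\begin{theorem}\label{thm:main}
For every initial domain $\hat\Omega$ and every admissible choice of directions, the algorithm either stops at a stationary shape or has a subsequence for which the conclusions of Theorem \ref{thm:compact} hold.
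In the second case, for the compliance problem, there is a quasi-open set $\Omega\subset D$ such that, along this subsequence,
\[
 \one_{\Omega_k}\to\one_\Omega\text{ in }L^1(D),\qquad u_{\Omega_k}\to u_\Omega\text{ in }H^1_0(D),\qquad\text{and}\qquad\J'(\Omega)=0 .
\]
The whole sequence $\J(\Omega_k)$ decreases to $\J(\Omega)$, so that $\Omega$ is not empty if $\J(\hat\Omega)<0$.
\end{theorem}

The next example is not used in the proof, but explains the logarithm in \eqref{eq:Cerami}.
We write $y'=(y_1,y_2)$.

\begin{example}\label{ex:wire}
The potential of a wire of radius $a=e^{-R}$ is $w=R^{-1}\log_+(|y'|/a)$.
Its energy in the unit ball is of order $1/R$.
For $V$ supported in that ball with $|DV|\le1$,
\[
 \Big|\int T(w):DV\Big|=\frac1{a^2R^2}\Big|\int_{|y'|<a}\partial_1V_1+\partial_2V_2\Big|\le\frac C{R^2}.
\]
Per unit of energy, the wire thus fails to be stationary by only $1/R$.
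This tends to zero with the radius, but not faster than $1/\log(1/a)$.
\end{example}

\section{The torsion function}\label{sec:torsion}
By a \emph{rescaled torsion function} we mean $w=w_\Omega(x+r\,\cdot)$ with $\Omega\in\mathcal S$ and $0<r\le1$.
To it we associate
\[
 f:=r^2,\qquad \nu:=|\nabla w|^2\dee y,\qquad\omega:=\Delta w+f .
\]
It is classical that $0\le w\le C$ and that $\omega$ is a non-negative measure, supported in the complement of the rescaled domain.
Testing the equation with $\phi w$ gives $\Delta(w^2/2)=\nu-fw$.
Hence, for every constant $h$ and every compactly supported Lipschitz function $\phi$,
\begin{equation}\label{eq:omega}
 h\int\phi\dee\omega=\int\phi\dee\nu+\int(w-h)(\nabla w\cdot\nabla\phi-f\phi).
\end{equation}
For $r=1$, taking Newtonian potentials in $\Delta(w^2/2)=\nu-w$ gives
\begin{equation}\label{eq:potential}
 \int\frac{\dee\nu(y)}{|x-y|}=\int_0^\infty\frac{\nu(B_t(x))}{t}\,\frac{\dee t}t\le C\qquad\text{for all }x .
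\end{equation}
This bound is invariant under rescaling.
It also holds, by the same proof, for $|\nabla b|^2\dee y$ whenever $b\in H^1_0(\Omega)$ and $|\Delta b|\le C$ in $\Omega$.

\subsection{Decay at the boundary}
For $w=w_\Omega$ let
\[
 h(x,r):=\fint_{B_r(x)}w+\frac{r^2}{10}.
\]
This is the average of $w+|\cdot-x|^2/6$, whose Laplacian is $\omega$.
So $h$ is non-decreasing in $r$, and
\begin{equation}\label{eq:increment}
 h(x,r)-h(x,r/2)\le C\,\omega(B_r(x))/r .
\end{equation}
The following lemma is the only place where the size of the distortion is used.

\begin{lemma}\label{lem:boundary}
For each $\tau>0$ there is $C_\tau$ with the following property.
If $\Omega\in\mathcal S$ and $R:=1+\log L(\Omega)$, then $h(x,r)\le\tau$ for all $x\notin\Omega$ and $r\le e^{-C_\tau R}$.
\end{lemma}
\begin{proof}
Write $\Omega=\Phi(\hat\Omega)$ with bi-Lipschitz constant $L\le2L(\Omega)$, and $x=\Phi(\hat x)$.
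There are $\lambda,t_0\in(0,1)$, depending only on $\hat\Omega$, and a unit vector $n$ such that $B_{\lambda t}(\hat x+tn)$ misses $\hat\Omega$ for $0<t\le t_0$.
Follow the curve $\Phi(\hat x+tn)$.
For each $s\le t_0/L$ we find a ball of radius $\lambda s/L^2$ which misses $\Omega$ and whose centre is at distance $s$ from $x$.

Let $r\le t_0/L$ and $N:=\lceil L^2/\lambda\rceil$.
Take these centres for $s=r/2+ir/(4N)$, $i=1,\dots,N$, and let $K\subset B_r(x)\setminus\Omega$ be the union of the closed balls of radius $r/(16N)$ about them.
The uniform probability measure on $K$ has Coulomb energy at most
\[
 \frac C{N^2}\sum_{i,l=1}^N\frac{N}{r(1+|i-l|)}\le\frac{CR}r .
\]
So $K$ has capacity at least $cr/R$, and its capacitary potential $v_K$ in $B_{4r}(x)$ is at least $c/R$ on $B_r(x)$.

Let $M(r):=\sup_{B_r(x)}w$.
By the maximum principle, $w\le M(4r)(1-v_K)+3r^2$ in $B_{4r}(x)$.
Thus $M(r)\le(1-c/R)M(4r)+3r^2$.
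Starting from $r_*:=\min(t_0/L,\sqrt\tau/10)$, we obtain $M(4^{-i}r_*)\le Ce^{-ci/R}+4r_*^2$.
Taking $i$ to be a large multiple of $R$ proves the lemma.
\end{proof}

\subsection{Comparison with the state and the adjoint state}
We use the following consequence of \cite[Theorem 1.3]{CJK02}.
Let $b_\pm\ge0$ be continuous on $B_1(x)\subset\R^3$, with $b_+b_-=0$, $\Delta b_\pm\ge-C_0$ and $\int_{B_1(x)}|\nabla b_\pm|^2|y-x|^{-1}\dee y\le C_0$.
Then
\begin{equation}\label{eq:CJK}
 \fint_{B_r(x)}|\nabla b_+|^2\fint_{B_r(x)}|\nabla b_-|^2\le C(C_0)\qquad\text{for }0<r\le1 .
\end{equation}

\begin{lemma}\label{lem:proportional}
Let $\Omega\in\mathcal S$, $w=w_\Omega$, and let $v$ be $u_\Omega$ or $p_\Omega$.
For every ball $B_r(x)$ with $r\le\frac14$ there is a number $a$ with
\[
 |a|\le C,\qquad\sup_{B_r(x)}|v-aw|\le Cr,\qquad\fint_{B_r(x)}|\nabla(v-aw)|^2\le C .
\]
\end{lemma}
\begin{proof}
By the maximum principle, $|v|\le Cw$.
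We may therefore choose $|a|\le C$ so that $b:=v-aw$ has mean zero on $B:=B_{4r}(x)$.
Its positive and negative parts satisfy $\Delta b_\pm\ge-C$ in $\R^3$.
They are continuous because $\Omega$ satisfies an exterior corkscrew condition.
By \eqref{eq:potential}, the estimate \eqref{eq:CJK} applies to them.

The functions $b_\pm$ have the same mean $\bar b$ on $B$, and $b_+b_-=0$.
By Poincar\'e's inequality,
\[
 \bar b^{\,2}=-\fint_B(b_+-\bar b)(b_--\bar b)\le Cr^2\Big(\fint_B|\nabla b_+|^2\fint_B|\nabla b_-|^2\Big)^{1/2}\le Cr^2 .
\]
Since $\Delta|b|\ge-C$, it follows that $|b|\le Cr$ on $B_{2r}(x)$.
Caccioppoli's inequality gives the last claim.
\end{proof}

\subsection{Monotonicity and approximation by lines}
For a ball $B$ and $z\in H^1(B)$, we measure the failure of stationarity by
\[
 \Sigma(z;B):=\sup\Big\{\int T(z):DV\ :\ V\in C^1_c(B;\R^3),\ |DV|\le1\Big\}.
\]
The supremum is the same over Lipschitz fields vanishing on $\partial B$, and it is zero for harmonic $z$.
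For a rescaled torsion function $w$ we define
\begin{align*}
 \Theta(x,r)&:=r^{-3}\int(r^2-|y-x|^2)_+\dee\nu(y), &\varepsilon(x,r)&:=\Sigma(w;B_r(x))/r,\\
 \delta(x,r)&:=r^{-3}\int_{B_r(x)}\big((y-x)\cdot\nabla w\big)^2\dee y, &\eta(x,r)&:=\delta(x,r)+\varepsilon(x,r).
\end{align*}
Notice that $\frac34\nu(B_{r/2}(x))\le r\Theta(x,r)\le\nu(B_r(x))$.
For $V=(r^2-|y|^2)_+\,y$ one has $|DV|\le2r^2$ and, in $B_r$,
\[
 T(w):DV=(r^2-3|y|^2)|\nabla w|^2+4(y\cdot\nabla w)^2 .
\]
This gives the monotonicity formula
\begin{equation}\label{eq:mono}
 |r\,\partial_r\Theta(x,r)-4\delta(x,r)|\le2\varepsilon(x,r).
\end{equation}
The next lemma adapts the subspace approximation of \cite{NV17}.
With the infimum taken over all lines $\Gamma$, let
\[
 \beta(x,r):=\inf_\Gamma\ r^{-3}\int_{B_r(x)}\dist(y,\Gamma)^2\dee\nu(y).
\]

\begin{lemma}\label{lem:beta}
It holds that $\nu(B_r(x))\,\beta(x,r)\le C\int_{B_r(x)}\eta(\xi,5r)\dee\nu(\xi)$.
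\end{lemma}
\begin{proof}
By scaling let $r=1$, and assume that $B:=B_1(x)$ has $\nu(B)>0$.
Choose coordinates in which the probability measure $\hat\nu:=\nu|_B/\nu(B)$ has mean zero and diagonal covariance, with entries $1\ge\lambda_1\ge\lambda_2\ge\lambda_3$.
Then $B\subset B_2$ and $\beta(x,1)\le2\lambda_2\nu(B)$.
For every $y$,
\[
 \int\big((y-\xi)\cdot\nabla w(y)\big)^2\dee\hat\nu(\xi)=(y\cdot\nabla w)^2+\sum_i\lambda_i(\partial_iw)^2\ge\lambda_2G(y),
\]
where $G:=(y\cdot\nabla w)^2+(\partial_1w)^2+(\partial_2w)^2$.
Let $\phi:=(9-|y|^2)_+$ and $V:=\phi y_3e_3$.
In $B_3$,
\begin{align*}
 T(w):DV&=\phi\big(|\nabla w|^2-2(\partial_3w)^2\big)-2y_3^2|\nabla w|^2+4y_3\,\partial_3w\,(y\cdot\nabla w)\\
 &\le9G-\phi(\partial_3w)^2 .
\end{align*}
Hence $\nu(B)\le C\int_{B_3}G+C\Sigma(w;B_3)$.
Multiply by $\lambda_2$, and use that $B_3\subset B_5(\xi)$ for $\xi\in B$.
This gives $\beta(x,1)\le C\int\eta(\xi,5)\dee\hat\nu(\xi)$.
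\end{proof}

\section{Concentrated stresses}\label{sec:tension}
The matrix $T(z)$ has the negative eigenvalue $-|\nabla z|^2$.
We show that it is nevertheless almost non-negative on average, if it is concentrated and almost divergence-free.
Qualitative statements of this kind go back to \cite{DPR16,GR26}.
The quotients of heat flows below are those used in \cite{GR26}; a cut-off in the logarithm of the density gives the rate which we need.

Throughout this section, $i\in\{1,2,3\}$, and $\phi\in C^1_c(B_1)$ satisfies $0\le\phi\le1$ and $|\nabla\phi|\le1$.

\begin{lemma}\label{lem:heat}
Let $z\in H^1(B_1)$ satisfy $\int_{B_1}|\nabla z|^2\le1$ and $\Sigma(z;B_1)\le1$.
For every $M\ge1$,
\[
 \int\phi\,T_{ii}(z)\ge-C\Big(\Sigma(z;B_1)+\frac1M+\int_{B_1\cap\{|\nabla z|^2\le e^M\}}|\nabla z|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $z$ is not constant.
Write $T=T(z)$.
By \eqref{eq:flux}, there is $\sigma$ with $\Div(T-\sigma)=0$ in $B_1$ and $|\sigma|(B_1)\le\Sigma(z;B_1)$.
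Extend $T$, $|\nabla z|^2$ and $\sigma$ by zero.
With $P_t$ the heat semigroup on $\R^3$, set
\[
 \varrho:=P_t(|\nabla z|^2+|\sigma|),\quad Y:=\log\varrho,\quad X:=\frac{P_t(\phi(T-\sigma))}\varrho,\quad q:=\frac{P_t(\phi(-T_{ii}-|\sigma|))}\varrho .
\]
Then $|X|\le1$, $|q|\le1$ and $\int\varrho\le2$.

We claim that $|X\xi|\ge q_+|\xi|$ for all $\xi\in\R^3$.
Indeed, $P_t(\phi T)=(\operatorname{tr}N)I-2N$ with $N$ positive semi-definite, so the sum of any two of its eigenvalues is non-negative.
If $q>0$, its least eigenvalue $-n$ satisfies $n\ge-P_t(\phi T_{ii})>0$, and the other two are at least $n$.
Thus $|P_t(\phi T)\xi|\ge n|\xi|$, and the claim follows.
Since $|\Div(\varrho X)|=|P_t((T-\sigma)\nabla\phi)|\le\varrho$, we deduce that
\begin{equation}\label{eq:gradY}
 q_+|\nabla Y|\le|X\nabla Y|\le1+C|\nabla X| .
\end{equation}

Let $\mathcal H:=\partial_t-\Delta-2\nabla Y\cdot\nabla$, so that $(\partial_t-\Delta)(\varrho g)=\varrho\,\mathcal Hg$ for any function $g$.
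Then $\mathcal HX=0$, $\mathcal Hq=0$ and $\mathcal HY=-|\nabla Y|^2$.
Choose $0\le\chi\le1$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[M,\infty)$ and $|\chi'|+|\chi''|\le C/M$.
For
\[
 g:=\chi(Y)q_+^2+\frac{C_0}M\,(X:X+q^2)
\]
we compute
\[
 \mathcal Hg\le-(\chi'+\chi'')q_+^2|\nabla Y|^2-4\chi'q_+\nabla Y\cdot\nabla q-\frac{2C_0}M\big(|\nabla X|^2+|\nabla q|^2\big).
\]
By \eqref{eq:gradY}, this is at most $C/M$ if the absolute constant $C_0$ is large.
For $t>0$ the function $\varrho$ has Gaussian decay, and the derivatives of $X,q,Y$ grow at most polynomially.
We may therefore integrate, and obtain $\frac{\rm d}{{\rm d}t}\int\varrho g\le C/M$.

At $t=1$ we have $\varrho<1$, so that $\chi(Y)=1$.
At all times, $\varrho\chi(Y)q_+^2\le P_t|\nabla z|^2$, and the left hand side vanishes where $P_t|\nabla z|^2\ge e^M$.
Letting the initial time tend to zero gives
\[
 \int\varrho q_+^2\Big|_{t=1}\le\frac CM+\int_{\{|\nabla z|^2\le e^M\}}|\nabla z|^2 .
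\]
Finally, $-\int\phi T_{ii}-\Sigma(z;B_1)\le\int\varrho q\le(2\int\varrho q_+^2)^{1/2}$.
\end{proof}

For a torsion function of small energy, the monotonicity formula provides the required concentration.

\begin{proposition}\label{prop:tension}
For $\tau>0$ there are $C,c>0$ such that the following holds for $0<\mathcal E\le\kappa\le c$.
Let $w$ be a rescaled torsion function and let $v$ be harmonic in $B_8$, with
\[
 \fint_{B_8}w\ge\tau,\quad\nu(B_8)+f\le\mathcal E,\quad\Sigma(w;B_8)\le\kappa\mathcal E,\quad\|w-v\|_{L^1(B_8)}\le\sqrt{\kappa\mathcal E}.
\]
Then $\int\phi\,T_{ii}(w)\ge\int\phi\,T_{ii}(v)-C\kappa^{1/12}\mathcal E$.
\end{proposition}
\begin{proof}
Let $h:=\fint_{B_8}w$.
By \eqref{eq:omega} and Poincar\'e's inequality, $|\Delta w|(B_4)\le C\mathcal E$.
Write $w=v_0+z$, with $v_0$ harmonic in $B_4$ and $z\in H^1_0(B_4)$.
Then $\int|\nabla z|^2\le\mathcal E$.
The Green function bounds, and testing with the truncation of $z$ at height $\lambda>0$, give
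\begin{equation}\label{eq:z}
 \|z\|_{W^{1,1}(B_4)}\le C\mathcal E,\qquad\int_{\{|z|\le\lambda\}}|\nabla z|^2\le C\lambda\mathcal E .
\end{equation}
On $B_1$, interior estimates give $|v_0-h|+|\nabla v_0|\le C\sqrt{\mathcal E}$ and $|\nabla(v-v_0)|\le C\sqrt{\kappa\mathcal E}$.
Therefore
\begin{equation}\label{eq:split}
 \|T(w)-T(v)-T(z)\|_{L^1(B_1)}\le C\sqrt\kappa\,\mathcal E,\qquad\Sigma(z;B_1)\le C\sqrt\kappa\,\mathcal E .
\end{equation}
Let $M:=\kappa^{-1/6}$ and $S:=B_1\cap\{|\nabla z|^2\le e^M\mathcal E\}$.
By \eqref{eq:split}, and Lemma \ref{lem:heat} applied to $z/\sqrt{\mathcal E}$, it is enough to show that $\int_S|\nabla z|^2\le C\mathcal E/M$.

Let $\sigma$ represent $V\mapsto\int T(w):DV$ on $B_8$ as in \eqref{eq:flux}.
For $x\in B_1$ and $t\le2$, the formula \eqref{eq:mono} gives
\[
 \frac{\nu(B_t(x))}t\le C\mathcal E+C\int\frac{\dee|\sigma|(y)}{|x-y|}.
\]
By \eqref{eq:potential}, the integral of this over $B_1$ with respect to $\nu$ is at most $C\kappa\mathcal E$.
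Let $r:=e^{-M}$ and $w_r(x):=\fint_{B_r(x)}w$.
Poincar\'e's inequality on the balls $B_t(x)$, for the $O(M)$ radii $t=r,2r,4r,\dots$ up to $2$, shows that
\[
 |w_r(x)-h|\le C\sqrt{\mathcal E}+C\sum_t\big(\nu(B_t(x))/t\big)^{1/2}.
\]
Hence $\int_{B_1}|w_r-h|\dee\nu\le CM\sqrt\kappa\,\mathcal E$.
We also have $\int_{B_1}|w-w_r|^2\le Cr^2$.

Since $|v_0-h|\le1/M$ on $B_1$, the set $S$ is covered by three sets.
\begin{itemize}
\item The set $\{|z|\le3/M\}$ contributes at most $C\mathcal E/M$, by \eqref{eq:z}.
\item The set $S\cap\{|w-w_r|>1/M\}$ has volume at most $CM^2e^{-2M}$, so it contributes at most $CM^2e^{-M}\mathcal E$.
\item On $B_1\cap\{|w_r-h|>1/M\}$ we use $|\nabla z|^2\le|\nabla w|^2+2|\nabla z||\nabla v_0|$.
This set contributes at most $CM^2\sqrt\kappa\,\mathcal E+C\mathcal E^{3/2}$.
\end{itemize}
Each contribution is at most $C\mathcal E/M$.
\end{proof}

\section{Thin wires are not stationary}\label{sec:wires}
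The wire of Example \ref{ex:wire} has energy of order $m=1/R$, and $\Sigma$ of order $m^2$.
We now prove that if $\Sigma$ is much smaller than $m^2$, then $\eta$ is on average much larger than $m^2$.
By \eqref{eq:mono}, this can happen only on few scales.

\begin{proposition}\label{prop:wire}
For $\tau>0$ and $A\ge1$ there are $\Lambda_0,c>0$ with the following property.
Let $\Lambda\ge\Lambda_0$, $\kappa:=\Lambda^{-500}$, $\ell:=\Lambda^{-2}$ and $0<m\le\kappa$.
If a rescaled torsion function satisfies
\[
 \fint_{B_1}w\ge\tau,\qquad m\le\nu(B_1)\le\nu(B_{20})\le Am,\qquad f\le m^2,\qquad\Sigma(w;B_{20})\le\kappa m^2,
\]
then
\[
 \int_{B_{20}}\big(\eta(\xi,100)+\eta(\xi,5\ell)\big)\dee\nu(\xi)\ge c\Lambda m^3 .
\]
\end{proposition}
\begin{proof}
Constants in this proof depend on $\tau$ and $A$.
Write $T=T(w)$, and set
\[
 b:=\Lambda^3m^2,\qquad\rho:=\ell^3 .
\]
By Lemma \ref{lem:beta}, the conclusion holds if $\beta(0,20)>b$.
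It also holds if $\beta(x,\ell)>b$ for some ball $B_\ell(x)\subset B_{20}$ with $\nu(B_\ell(x))\ge cm\ell$, where $c$ is the constant found in Step 2.
We suppose that neither is the case, and derive a contradiction for large $\Lambda$.

\emph{Step 1: the wire has constant density and a straight centre line.}
There is a line $\Gamma$ with $\int_{B_{20}}\dist(\cdot,\Gamma)^2\dee\nu\le Cb$.
It meets $B_2$, since $b/m$ is small.
Take it as the $y_3$-axis, with the new origin in $B_2$, and let $Z_a:=\{|y'|<a,\ |y_3|<a\}$.
The original ball $B_1$ lies in $Z_3$, and $Z_9$ lies in the original ball $B_{20}$.

Let $\zeta=\zeta(y_3)\in W^{2,\infty}(\R)$ be supported in $[-9,9]$, and let $\Psi=\Psi(y')\in C^2$ be supported in $\{|y'|\le2\}$.
As $T$ is symmetric, testing with $V=\zeta\nabla\Psi-\zeta'\Psi e_3$ gives
\begin{equation}\label{eq:virial}
 \Big|\int\zeta\,T:D^2\Psi-\zeta''\,\Psi\,T_{33}\Big|\le C\|\zeta\|_{W^{2,\infty}}\|\Psi\|_{C^2}\,\kappa m^2 .
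\end{equation}
Fix a smooth even function $k$, non-increasing on $[0,\infty)$, with $k=1$ on $[0,1]$ and $k=0$ on $[2,\infty)$.
Put $\chi:=k(|y'|)$.
We have
\[
 T_{11}+T_{22}=2(\partial_3w)^2,\qquad T_{33}=|\nabla w|^2-2(\partial_3w)^2,\qquad\nu(Z_9\cap\{|y'|\ge1\})\le Cb .
\]
The choice $\Psi=\chi|y'|^2/2$ in \eqref{eq:virial} therefore shows that $\int_{Z_8}(\partial_3w)^2\le Cb$.

For $|y_3|<8$ let $\lambda_0(y_3):=\int\chi|\nabla w|^2\dee y'$ and $\lambda_1(y_3):=\int\chi\,y'|\nabla w|^2\dee y'$.
Test with $V=\zeta\chi e_3$, and use \eqref{eq:virial} with $\Psi=\chi y_1$ and $\Psi=\chi y_2$.
For $\zeta$ supported in $[-8,8]$ we get
\[
 \Big|\int\zeta'\lambda_0\Big|\le Cb\|\zeta'\|_\infty,\qquad\Big|\int\zeta''\lambda_1\Big|\le Cb\|\zeta''\|_\infty .
\]
Here $\zeta'$ is any bounded function orthogonal to constants, and $\zeta''$ is any bounded function orthogonal to affine functions.
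By duality, there are a constant $\bar m$ and an affine map $g\colon\R\to\R^2$ with
\begin{equation}\label{eq:moments}
 \|\lambda_0-\bar m\|_{L^1(-8,8)}+\|\lambda_1-\bar mg\|_{L^1(-8,8)}\le Cb .
\end{equation}
The bounds on $\nu(B_1)$ and $\nu(B_{20})$ give $cm\le\bar m\le Cm$.
Since $\|\lambda_1\|_{L^1}\le C\sqrt{mb}$, we have $|g|+|g'|\le C\sqrt{b/m}$ on $(-8,8)$.
Let $\tilde y:=y'-g(y_3)$.
By \eqref{eq:moments}, every bounded function $G=G(y_3)$ satisfies
\begin{equation}\label{eq:centred}
 \Big|\int_{Z_8}\tilde y\cdot G\dee\nu\Big|\le Cb\|G\|_\infty .
\end{equation}

\emph{Step 2: the wire is thin.}
Divide $(-8,8)$ into intervals $I$ of length between $\ell/2$ and $\ell$.
The cylinder $Z_I:=\{|y'|<\ell/2\}\times I$ lies in a ball of radius $\ell$.
By \eqref{eq:moments}, the part of $Z_I$ over each third of $I$ has mass at least $\bar m\ell/6-Cb/\ell^2\ge cm\ell$.
Our supposition thus provides a line $\Gamma_I$ with $\int_{Z_I}\dist(\cdot,\Gamma_I)^2\dee\nu\le\ell^3b$.

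Let $\varsigma:=(b/(m\ell))^{1/2}$, and note that $\varsigma\le\ell^3$.
By Chebyshev's inequality, the first and the last third of $Z_I$ each contain a point within $C\varsigma$ of both $\Gamma$ and $\Gamma_I$.
So $\Gamma_I$ is a graph over $\Gamma$ of slope at most one.
Over $I$ we write it as $y'=g(y_3)+G(y_3)$.
This defines a piecewise affine function $G$ with $|G|\le C\varsigma$.

We have $\int_{Z_8\cap\{|y'|\ge\ell/2\}}|\tilde y|\dee\nu\le Cb/\ell$.
Using this, \eqref{eq:centred} and the inequality $|\tilde y|^2\le|\tilde y-G|^2+2\tilde y\cdot G$, we find
\[
 \int_{Z_8\cap\{|y'|<\ell/2\}}|\tilde y|^2\dee\nu\le C\ell^2b+C\varsigma b/\ell\le C\ell^2b .
\]
Now take the graph of $g$ as the new axis $\Gamma$.
This is a rigid motion of size $C\sqrt{b/m}$, so the new $Z_7$ lies in the old $Z_8$.
Since $\ell^2b=\rho b/\ell=m^2/\Lambda$, in the new coordinates
\begin{equation}\label{eq:thin}
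 \int_{Z_7}|y'|^2\dee\nu\le Cb,\qquad\int_{Z_7}\min(|y'|^2,\rho|y'|)\dee\nu\le\frac{Cm^2}\Lambda .
\end{equation}
Moreover, by \eqref{eq:moments}, every $1$-Lipschitz function $\phi$ supported in $Z_7$ satisfies
\begin{equation}\label{eq:linemass}
 \Big|\int\phi\dee\nu-\bar m\int_\Gamma\phi\Big|\le C\sqrt{mb}.
\end{equation}

\emph{Step 3: the field of the wire.}
Let $h$ be the mean of $w$ over $Z_7\cap\{|y'|>1\}$.
Use Poincar\'e's inequality on this set, and on each slice apply the planar Hardy inequality $\int\psi^2\le\int|y'|^2|\nabla\psi|^2$ to $\psi=\chi(w-h)$.
This gives $\int_{Z_7}(w-h)^2\le Cb$, and in particular $\tau/2\le h\le C$.
Let $\theta:=\bar m/(2\pi h)$, so that $cm\le\theta\le Cm$.
By \eqref{eq:omega} and \eqref{eq:linemass}, for $\phi$ as in \eqref{eq:linemass},
\[
 \big|\langle\Delta(w-\theta\log|y'|),\phi\rangle\big|\le C\sqrt{mb}.
\]
Multiply this Laplacian by a cut-off which is supported in $Z_7$ and equals one on $Z_6$, and let $z$ be its convolution with the fundamental solution.
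The potential of a bounded function on $Z_7$ is Lipschitz, so $\|z\|_{L^1(Z_7)}\le C\sqrt{mb}$ by duality.
The function $H:=w-z-h-\theta\log|y'|$ is harmonic in $Z_6$, with $L^1$ norm at most $C\sqrt b$.
Hence $v:=h+\theta\log|y'|+H$ satisfies
\begin{equation}\label{eq:field}
 \|w-v\|_{L^1(Z_6)}\le C\sqrt{mb},\qquad|\nabla H|\le C\sqrt b\ \text{ on }Z_3 .
\end{equation}

\emph{Step 4: pulling the wire apart.}
We use a convex weight of linear growth, as in \cite{Mor68}.
Let $\psi''(t)=k(t/\rho)$ with $\psi(0)=\psi'(0)=0$, and let $k_i:=k(y_i/\rho)$.
In \eqref{eq:virial} take $\zeta=k(y_3)$ and $\Psi=\chi\,(\psi(y_1)+\psi(y_2))$.
Then $0\le\Psi\le C\min(|y'|^2,\rho|y'|)$.
The matrix $D^2\Psi$ differs from $\chi\operatorname{diag}(k_1,k_2,0)$ only where $|y'|\ge1$, and there by at most $C\rho$.
By \eqref{eq:thin},
\[
 \int\zeta\chi\,(k_1T_{11}+k_2T_{22})\le Cm^2/\Lambda .
\]
Let $\phi_i:=\zeta\chi(k_i-k_1k_2)\ge0$ for $i=1,2$.
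Since $T_{11}+T_{22}\ge0$, it follows that
\begin{equation}\label{eq:upper}
 \sum_{i=1}^2\int\phi_iT_{ii}(w)\le Cm^2/\Lambda .
\end{equation}

The functions $\phi_i$ vanish for $|y'|\le\rho$ and satisfy $|\nabla\phi_i|\le C/\rho$.
Split them with a partition of unity into at most $C\rho^{-3}$ non-negative pieces, supported in balls of radius $\rho/16$ with centres in $\overline{Z_2}\cap\{|y'|\ge\rho\}$.
The concentric balls of radius $\rho/2$ lie in $\{|y'|\ge\rho/2\}$.
On each of them $v$ is harmonic, the energy of $w$ is at most $Cb\rho^{-2}$, and the mean of $w$ is at least $h-C(b\rho^{-3})^{1/2}\ge\tau/4$.
After rescaling, and in view of \eqref{eq:field}, Proposition \ref{prop:tension} applies to a fixed multiple of each piece, with $\mathcal E=Cb\rho^{-3}$ and with $C\kappa\rho^{-3}$ in place of $\kappa$.
Scaling back multiplies the error by $\rho/16$.
The total error is thus at most
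\[
 C\rho^{-3}\cdot\rho\cdot(\kappa\rho^{-3})^{1/12}\,b\rho^{-3}=C\Lambda^{33-482/12}m^2\le Cm^2/\Lambda .
\]
Therefore \eqref{eq:upper} also holds with $v$ in place of $w$.

On the other hand, by \eqref{eq:field} and $m\le\sqrt b$,
\begin{align*}
 \sum_{i=1}^2\phi_iT_{ii}(v)&\ge\zeta\chi\,(k_1-k_2)\big((\partial_2v)^2-(\partial_1v)^2\big)\\
 &\ge\zeta\chi\,\theta^2(k_1-k_2)\frac{y_2^2-y_1^2}{|y'|^4}-Cb\,\zeta\chi\,\frac{|k_1-k_2|}{|y'|}.
\end{align*}
The first term is non-negative, because $k(t)$ is non-increasing in $|t|$.
Its integral over $\{|y_1|\le\rho,\ 2\rho\le y_2\le3\rho\}$ is at least $c\theta^2$.
The function $k_1-k_2$ is supported in two strips of width $4\rho$, so the second term contributes at most $Cb\rho\log(1/\rho)\le Cm^2/\Lambda$.
We conclude that $cm^2\le Cm^2/\Lambda$, which is false for large $\Lambda$.
\end{proof}

\section{Passing to the limit}\label{sec:proof}
We now prove Theorem \ref{thm:compact}.
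Let $R_k:=1+\log L(\Omega_k)$.
An index $k$ marks the quantities associated with $w_k$.

\subsection{Summation over scales}
\begin{proposition}\label{prop:sum}
Let $\tau>0$, $0<r_1\le1$ and $x_0\in D$.
Let $\sigma_k$ be non-negative measures with $\sigma_k(\R^3)R_k\to0$.
Suppose that, for all large $k$,
\begin{equation}\label{eq:H}
 \varepsilon_k(x,r)\le\frac{\sigma_k(B_r(x))}r+C_1r\quad\text{whenever }x\in B_{r_1}(x_0),\ r\le r_1,\ h_k(x,r)\ge\tau .
\end{equation}
Then $\omega\big(B_{r_1/4}(x_0)\cap\{w>2^{19}\tau\}\big)=0$.
\end{proposition}
\begin{proof}
Constants may depend on $\tau$ and $C_1$.
We omit the index $k$ until the last step.
We may assume that $s:=\sigma(\R^3)$ satisfies $0<sR\le1$.
Put
\[
 \epsilon:=\sqrt{s/R}\ge s,\qquad\Xi(\xi):=\int\frac{\dee\sigma(y)}{|\xi-y|}.
\]
By \eqref{eq:potential}, $\int\Xi\dee\nu\le Cs$.
Suppose that $\xi\in B_{r_1}(x_0)$, $r\le r'\le r_1$ and $h(\xi,r)\ge\tau$.
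As $h$ is non-decreasing, \eqref{eq:mono} and \eqref{eq:H} give
\begin{equation}\label{eq:budget}
 \Theta(\xi,r)+\int_r^{r'}\eta(\xi,t)\frac{\dee t}t\le C\big(\Theta(\xi,r')+\Xi(\xi)+r'\big).
\end{equation}

Let $r_0$ be a small power of two, and let $C_\tau$ be as in Lemma \ref{lem:boundary}.
Let $\mathcal F$ be the family of balls $B=B_r(x)$ such that
\[
 r\in2^{\mathbb Z}\cap[e^{-C_\tau R},r_0],\qquad x\in r\mathbb Z^3\cap B_{r_1/2}(x_0),\qquad\fint_Bw\ge64\tau .
\]
Write $r_B$ for the radius of $B$, $m_B:=\nu(B)/r_B$, and $B^*:=300B$ for the concentric dilate.
The balls $B^*$ of a given radius have bounded overlap.
So \eqref{eq:potential} implies
\begin{equation}\label{eq:packing}
 \sum_{B\in\mathcal F}\frac{\nu(B^*)}{r_B}\,\one_{B^*}\le C .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
 \lim_{r_0\to0}\ \limsup_{k\to\infty}\sum_{B\in\mathcal F}m_B\,\nu(B)=0 .
\end{equation}
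Fix $A\ge1$, then $\kappa_0>0$ small in terms of $A$, and then $r_0$ small in terms of $\kappa_0$ and $r_1$.
We divide $\mathcal F$ into five classes.

(a) \emph{Balls with $m_B\le\max(r_B^{1/4},\epsilon/\kappa_0)$.}
There are at most $CR$ radii, and the balls of each radius have total mass at most $C$.
These balls contribute at most $C(r_0^{1/4}+\sqrt{sR}/\kappa_0)$.

(b) \emph{Balls with $\nu(B^*)>A\nu(B)$.}
By \eqref{eq:packing}, they contribute at most $C/A$.

(c) \emph{Balls with $\sigma(B^*)>\epsilon\nu(B)$.}
By \eqref{eq:packing}, they contribute at most
\[
 \epsilon^{-1}\sum m_B\,\sigma(B^*)\le Cs/\epsilon=C\sqrt{sR}.
\]

(d) \emph{Balls with $m_B>\kappa_0$.}
Each $\xi\in B$ satisfies $h(\xi,4r_B)\ge\tau$ and $\Theta(\xi,4r_B)\ge c\kappa_0$.
By \eqref{eq:potential}, there is $r'\in[4r_0,\sqrt{r_0}]$ with $\Theta(\xi,r')\le C/|\log r_0|$.
Since $r_0$ is small, \eqref{eq:budget} forces $\Xi(\xi)\ge c\kappa_0$.
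By \eqref{eq:packing}, these balls contribute at most $C\nu(\{\Xi\ge c\kappa_0\})\le Cs/\kappa_0$.

(e) \emph{The remaining balls.}
For each power of two $m\in[\epsilon/(2\kappa_0),\kappa_0]$, let $\mathcal F_m$ consist of those with $m\le m_B<2m$.
Let
\[
 \kappa:=m+2\epsilon/m\le5\kappa_0,\qquad\Lambda:=\kappa^{-1/500},\qquad\ell:=\Lambda^{-2}.
\]
For $B\in\mathcal F_m$ we have $r_B\le16m^4$.
By \eqref{eq:H},
\[
 \Sigma(w;20B)/r_B\le2\epsilon m+Cm^4\le\kappa m^2 .
\]
After rescaling $B$ to the unit ball, Proposition \ref{prop:wire} applies with $2A$ in place of $A$.
It gives
\begin{equation}\label{eq:gain}
 c_A\Lambda m^3r_B\le\int_{20B}\big(\eta(\xi,100r_B)+\eta(\xi,5\ell r_B)\big)\dee\nu(\xi).
\end{equation}
For $\xi\in20B$, Poincar\'e's inequality on $B^*$ shows that
\[
 h(\xi,5\ell r_B)\ge64\tau-C\ell^{-3/2}\sqrt{Am}\ge\tau .
\]
In addition, $\Theta(\xi,200r_B)\le Am$.

Fix $\xi$, and let $r_-$ and $r_+$ be the least and the greatest radius of the balls $B\in\mathcal F_m$ with $\xi\in20B$.
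Directly from the definition, $\eta(\xi,r)\le C\int_r^{2r}\eta(\xi,t)\dee t/t$.
By \eqref{eq:budget}, the sum of the integrands in \eqref{eq:gain} over these balls is at most
\[
 C\int_{5\ell r_-}^{200r_+}\eta(\xi,t)\frac{\dee t}t\le C\big(Am+\Xi(\xi)\big).
\]
Integrate with respect to $\nu$ and use that $s\le m$.
This yields
\[
 \sum_{B\in\mathcal F_m}m_B\,\nu(B)\le\frac{C_A}\Lambda=C_A\Big(m+\frac{2\epsilon}m\Big)^{1/500}.
\]
Summing two geometric series in $m$, we see that class (e) contributes at most $C_A\kappa_0^{1/500}$.

Now let $k\to\infty$, $r_0\to0$, $\kappa_0\to0$ and $A\to\infty$, in this order.
This proves \eqref{eq:claim}.

It remains to relate \eqref{eq:claim} to $\omega$.
Let $U:=B_{r_1/4}(x_0)$ and $x\in U\cap\operatorname{supp}\omega$, so that $x$ lies outside the domain.
Let $r\le r_0/16$ be a power of two with $h(x,r)>2^{19}\tau$.
By Lemma \ref{lem:boundary}, $r>e^{-C_\tau R}$.
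Some point of $16r\mathbb Z^3$ lies within $14r$ of $x$.
The ball $B$ of radius $16r$ about this point belongs to $\mathcal F$, and $B_r(x)\subset B':=\frac{15}{16}B$.
Summing \eqref{eq:increment} over such $r$ and integrating in $x$, we obtain
\[
 \int_U\big(h(\cdot,r_0/16)-2^{19}\tau\big)_+\dee\omega\le C\sum_{B\in\mathcal F}\frac{\omega(B')^2}{r_B}\le C\sum_{B\in\mathcal F}m_B\,\nu(B)+Cr_0^2 .
\]
In the last step we used that $\omega(B')\le C(\nu(B)+r_B^3)$, which follows from \eqref{eq:omega} and Poincar\'e's inequality.

Finally, restore the index $k$.
We have $\omega_k\overset*\rightharpoonup\omega$.
The functions $h_k(\cdot,r_0/16)$ converge uniformly to the corresponding function for $w$, which is at least $w$.
Hence \eqref{eq:claim} gives $\int_U(w-2^{19}\tau)_+\dee\omega=0$.
\end{proof}

\subsection{The strange term}
\begin{proof}[Proof of Theorem \ref{thm:compact} \textup{(i)} and \textup{(iv)}]
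Let $\bar\sigma_k$ represent $\J'(\Omega_k)$ on $D$ as in \eqref{eq:flux}.
Let $B=B_r(x)\subset D$ with $r\le\frac14$, and let $V\in C_c^1(B;\R^3)$ with $|DV|\le1$.
Then $|V|\le r$, and \eqref{eq:derivative} gives
\[
 \Big|\int T(u_k,p_k):DV\Big|\le|\bar\sigma_k|(B)+Cr^2 .
\]
Let $a$ and $a'$ be the numbers given by Lemma \ref{lem:proportional} for $u_k$ and $p_k$ on $B$.
Since $\nu_k(B)\le Cr$ by \eqref{eq:potential}, we have $\|T(u_k,p_k)-aa'T(w_k)\|_{L^1(B)}\le Cr^2$.
Therefore
\begin{equation}\label{eq:transfer}
 |aa'|\,\Sigma(w_k;B)\le|\bar\sigma_k|(B)+Cr^2 .
\end{equation}

Fix $\tau>0$ and a point $x_0\in D$ at which the averages of $u$ and of $p$ have non-zero limits.
Let $a_0$ be the number for $u_k$ on $B_{2r_1}(x_0)\subset D$.
Then
\[
 C|a_0|\ge\Big|\fint_{B_{2r_1}(x_0)}u_k\Big|-Cr_1 .
\]
Thus $|a_0|\ge c|u(x_0)|$ if $r_1$ is small and $k$ is then large.
If $x\in B_{r_1}(x_0)$, $r\le r_1$ and $h_k(x,r)\ge\tau$, then $\fint_Bw_k\ge\tau/2$, while $|a-a_0|w_k\le Cr_1$ on $B$.
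For $r_1$ small in terms of $\tau$ and $x_0$, it follows that $|a|\ge c|u(x_0)|/2$.
The same argument applies to $a'$.
So \eqref{eq:transfer} gives \eqref{eq:H}, with $\sigma_k$ a fixed multiple of $|\bar\sigma_k|$.

By \eqref{eq:Cerami} and Proposition \ref{prop:sum}, $\omega$ does not charge $\{w>2^{19}\tau\}$ in a neighbourhood of $x_0$.
Countably many of these neighbourhoods cover $\{up\ne0\}$, up to a set of zero capacity.
Letting $\tau\to0$ gives $\mu(\{up\ne0\})=0$.

Test the equations for $u_k$ and $u$ with $\phi u_k$ and $\phi u$, where $\phi\in C^1(\overline D)$, and do the same for $p_k$ and $p$.
This shows that
\begin{equation}\label{eq:defect}
 \int\phi|\nabla(u_k-u)|^2\to\int\phi u^2\dee\mu,\qquad\int\phi|\nabla(p_k-p)|^2\to\int\phi p^2\dee\mu .
\end{equation}
For $0\le\phi\le1$, therefore,
\[
 \limsup_{k\to\infty}\int|\nabla(u_k-u)||\nabla(p_k-p)|\le C\Big(\int\phi u^2\dee\mu\Big)^{1/2}+C\Big(\int(1-\phi)p^2\dee\mu\Big)^{1/2}.
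\]
The finite measures $u^2\mu$ and $p^2\mu$ are mutually singular, so the right hand side can be made arbitrarily small.

Since $\Delta(u_k)_\pm\ge-C$ and $|u_k|\le C$, the distributions $\Delta u_k$ are bounded in the space of measures.
Hence $\nabla u_k\to\nabla u$ in $L^1$.
Consequently $|\nabla(u_k-u)|\rightharpoonup0$ in $L^2$, and $|\nabla(u_k-u)||\nabla p|\to0$ in $L^1$.
The same holds with $u$ and $p$ exchanged, and (i) follows.

Under the assumptions of (iv), the maximum principle gives $|u_k|,|p_k|\ge cw_k$.
So $up\ne0$ on $\Omega$ outside a set of zero capacity, and $\mu=0$ by (i).
The strong convergence follows from \eqref{eq:defect}.
\end{proof}

\subsection{The volume term}
The next argument is that of Allard's strong constancy lemma \cite{All86}.

\begin{proof}[Proof of Theorem \ref{thm:compact} \textup{(ii)} and \textup{(iii)}]
Let $\vartheta$ be the weak-$*$ limit of $\one_{\Omega_k}$, and put $j_0:=j(\cdot,0)$.
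Since $w_k(1-\one_{\Omega_k})=0$, we have $\vartheta=1$ a.e.\ in $\Omega$.
Let $E:=\Omega\cup\{\vartheta=1\}$.

By (i), $\one_{\Omega_k}S_1(u_k,p_k)-j_0\one_{\Omega_k}I$ converges strongly in $L^1(D)$.
Also $\one_{\Omega_k}S_0(u_k,p_k)$ converges weakly in $L^2(D)$.
Subtract from the identity
\[
 \Div\big(\one_{\Omega_k}S_1(u_k,p_k)-\bar\sigma_k\big)=\one_{\Omega_k}S_0(u_k,p_k)
\]
its limit, and multiply by $\phi\in C_c^\infty(D)$.
For $g_k:=\phi j_0(\one_{\Omega_k}-\vartheta)$ we obtain
\[
 \nabla g_k=\Div N_k+n_k .
\]
Here $N_k$ and $n_k$ are measures supported in $\operatorname{supp}\phi$, with $N_k\to0$ in total variation, while $n_k$ is bounded and tends to zero weakly-$*$.

Mollify at a scale below $1/k$, so fine that $g_k$ changes by at most $1/k$ in $L^1$.
Then $g_k=\Delta^{-1}\Div\Div N_k+\Delta^{-1}\Div n_k$.
The first term tends to zero in measure, by the weak $(1,1)$ estimate of Calder\'on and Zygmund.
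The second tends to zero in $L^1(D)$, because the kernel of $\Delta^{-1}\Div$ is locally integrable.
As the functions $g_k$ are uniformly bounded, $g_k\to0$ in $L^1$.

It follows that $j_0\one_{\Omega_k}\to j_0\vartheta$ in $L^1(D)$, and so $\vartheta=\one_E$ a.e.\ in $\{j_0\ne0\}$.
Since $\one_{\Omega_k}j(\cdot,u_k)=j(\cdot,u_k)-(1-\one_{\Omega_k})j_0$, this proves (ii).
Furthermore, $\nabla j_0=0$ a.e.\ in $\{j_0=0\}$, so that $\vartheta\nabla j_0=\one_E\nabla j_0$.
Thus $\one_{\Omega_k}S_1(u_k,p_k)\to\one_ES_1(u,p)$ in $L^1$ and $\one_{\Omega_k}S_0(u_k,p_k)\rightharpoonup\one_ES_0(u,p)$ in $L^2$.
Passing to the limit in \eqref{eq:derivative} gives (iii).
\end{proof}

\subsection{The compliance problem}
For Lipschitz solutions of the Bernoulli problem without a source term, the analogue of (v) is \cite[Theorem 1.2(i)]{KW23}.
We give a direct proof with monotonicity formulae of Weiss type \cite{Wei99}, varying the homogeneity as in \cite{ST18}.

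\begin{proof}[Proof of Theorem \ref{thm:compact} \textup{(v)}]
By (iv), $p=u=u_\Omega$, and $\Omega=\{u>0\}$.
The identity in (iii) becomes
\begin{equation}\label{eq:stationary}
 \int T(u):DV=2\int u\Div(FV)+\int_{D\setminus E}\Div(QV).
\end{equation}
Suppose that $0\in D$ is a density point of $E\setminus\Omega$.
For $r<\dist(0,\partial D)$ define
\[
 \mathsf D:=\frac1r\int_{B_r}|\nabla u|^2,\quad\mathsf U:=\frac1r\int_{B_r}Fu,\quad\mathsf G:=\frac1r\int_{B_r\setminus E}Q,\quad\mathsf H:=\frac1{r^2}\int_{\partial B_r}u^2,
\]
and, for $a\ge1$, let $W_a:=r^{-2a}(\mathsf D-2\mathsf U-\mathsf G-a\mathsf H)$.
From $\Delta(u^2/2)=|\nabla u|^2-Fu$ we get $r\mathsf H'=2(\mathsf D-\mathsf U)$.
Let $V$ approach $y\one_{B_r}$ in \eqref{eq:stationary}, and use that $|\nabla F|\le CF$ and $|\nabla Q|\le CQ$.
For a.e.\ $r$ this gives
\[
 r(\mathsf D-2\mathsf U-\mathsf G)'\ge2\int_{\partial B_r}(\partial_ru)^2-4\mathsf U-2\mathsf G-Cr(\mathsf U+\mathsf G).
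\]
Combining the two relations and dropping the term $2\int_{\partial B_r}(\partial_ru-au/r)^2$, we find
\begin{equation}\label{eq:weiss}
 r^{2a+1}W_a'\ge(2a-4-Cr)\mathsf U+(2a-2-Cr)\mathsf G,
\end{equation}
with $C$ independent of $a$.

We have $\Delta u\ge-F\one_\Omega$, and $\Omega$ has density zero at the origin.
Thus, as $r\to0$,
\[
 \sup_{B_{r/2}}u\le o(1)\big(\sup_{B_r}u+r^2\big),
\]
and so $\sup_{B_r}u=o(r^2)$.
Together with Caccioppoli's inequality, this shows that $\mathsf D,\mathsf U,\mathsf H=o(r^4)$.
Since $u$ vanishes on all but a fraction $o(1)$ of $B_r$, the Sobolev and trace inequalities also give $\mathsf H\le o(1)\mathsf D$.
We now use \eqref{eq:weiss} with increasing values of $a$.

As $\mathsf G=o(r^2)$, we have $W_1(0+)=0$.
Hence
\[
 r^{-2}\mathsf G(r)\le o(r^2)+C\int_0^rt^{-2}\mathsf G(t)\dee t,
\]
and Gr\"onwall's lemma gives $\mathsf G=o(r^4)$.

Therefore $W_2(0+)=0$, and $W_2\ge-Cr$ for small $r$.
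That is,
\begin{equation}\label{eq:dominate}
 2\mathsf U+\mathsf G+2\mathsf H\le\mathsf D+Cr^5 .
\end{equation}
It follows that $r\mathsf H'\ge\mathsf D-Cr^5$.
Integrating from $r$ to $2r$ gives
\begin{equation}\label{eq:decay}
 \mathsf D(r)\le2\mathsf H(2r)+Cr^5\le o(1)\mathsf D(2r)+Cr^5 .
\end{equation}
So $\mathsf D,\mathsf U,\mathsf G,\mathsf H=O(r^5)$.

Then $W_{9/4}(0+)=0$, and $W_{9/4}\ge0$ for small $r$.
Hence \eqref{eq:dominate} and \eqref{eq:decay} hold without the terms $Cr^5$, and all four quantities vanish to infinite order.

For all large $a$ we now have $W_a(0+)=0$ and $W_a'\ge0$ on $(0,\dist(0,\partial D))$.
Thus $a\mathsf H+\mathsf G\le\mathsf D$ on this interval.
Letting $a\to\infty$ shows that $u=0$ in the ball of radius $\dist(0,\partial D)$, and then that $\mathsf G=0$.
So this ball lies in $E\setminus\Omega$, up to a null set.

The set of density points of $E\setminus\Omega$ in $D$ is therefore open and relatively closed.
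If it is not empty, then $u=0$ and $E=D$ up to a null set.
By (ii), $\J(\Omega_k)\to\int_DQ$, which was excluded.
\end{proof}

\subsection{Remarks on the result}
The convergence of the shapes is along a subsequence, as in \cite{DHH26}.
Suitable iterates can be recognised during a computation, since the quantity in Lemma \ref{lem:descent} involves only the slopes and the step sizes.
The limit need not be a minimiser, and we make no claim about its regularity.

Outside the compliance problem we have not shown that $E=\Omega$.
The set $E\setminus\Omega$ represents a region filled by Dirichlet obstacles of vanishing volume.
For tracking-type functionals we also do not exclude a strange term on $\{up=0\}$.
Semilinear equations and integrands which depend on $\nabla u$, both of which are admitted in \cite{DHH26}, are not treated here.

\end{document}
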